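\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vt}{\bm{\theta}}
\newcommand{\vD}{\bm{\Delta}}
\newcommand{\vw}{\bm{w}}

\begin{document}

\title{A One-Dimensional Proof of SPSA Convergence\\
in Variational Quantum Eigensolvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Barren plateaus make the number of measurements a central concern in training variational quantum eigensolvers. Qin (arXiv:2608.09810) proved that, with finite-shot measurements, $T$ steps of Simultaneous Perturbation Stochastic Approximation (SPSA) produce an iterate whose expected squared gradient norm is at most $\kappa T^{-1/2}$, where $\kappa$ is explicit, and deduced sufficient iteration and measurement budgets. We give a short, self-contained proof of this theorem. The two query points of an SPSA step and the next iterate lie on one line, so the step can be analyzed with a function of one variable. The product rule bounds the derivatives of this function, and Taylor's theorem and a completed square then give the result. The proof needs no Hessian matrix and no bias or variance bound for the gradient vector. It also allows step sizes more than three times as large, at least halves each term of $\kappa$, and reduces the finite-difference term from order $N^7$ to order $N^6$ for $N$ parameters.
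\end{abstract}

\maketitle

\section{Introduction}

A variational quantum eigensolver (VQE) \cite{peruzzo} approximates a ground state by tuning a parameterized circuit to lower the measured energy. On a barren plateau (BP) \cite{mcclean,larocca}, the typical gradient of this energy is exponentially small in the number of qubits and is easily masked by shot noise. Simultaneous Perturbation Stochastic Approximation (SPSA) \cite{spall} is a common optimizer for VQEs \cite{kandala}, because a step costs two energy estimates however many parameters there are. One would therefore like to know how many steps and shots it needs.

Several works bear on this problem. Arrasmith \emph{et al.}\ \cite{arrasmith} showed that gradient-free optimizers do not escape the cost of a BP. Kungurtsev \emph{et al.}\ \cite{kungurtsev} bounded the iteration complexity of SPSA in terms of generic smoothness and noise constants. Coyle \emph{et al.}\ \cite{coyle} treated SPSA as a directional-derivative method and bounded the optimality gap under a Polyak--\L{}ojasiewicz condition. Qin \cite[Theorem~2]{qin} proved a stationarity guarantee that needs no such condition and is explicit in the Hamiltonian, the number of parameters and the number of shots. That theorem is the subject of this paper.

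Qin's proof treats SPSA as biased stochastic gradient descent in $\R^N$. It expresses the partial derivatives up to order three as nested commutators and derives Lipschitz constants for the gradient and the Hessian. It then bounds the bias and variance of each coordinate of the gradient estimator and combines these bounds into a descent inequality. A general result on biased gradients, such as that of Ajalloeian and Stich \cite{ajalloeian}, can replace the last stage, but it takes the smoothness, bias and variance bounds as hypotheses. This raises a question: \emph{are these multivariate estimates needed at all?}

We show that they are not. We fix the random direction and restrict the energy to the line that it determines \emph{before making any estimate}. One inequality then controls the range of the energy, the curvature along the step and the finite-difference error. The distribution of the direction is used once, through an exact identity. The complete proof consists of Appendices~\ref{app:prop}, \ref{app:lemma} and \ref{app:thm}.

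The ingredients have precedents. The closest is the quasi-descent inequality of Kozak \emph{et al.}\ \cite[Proposition~4.3 and Remark~4.6]{kozak}, which is also proved for fixed directions and averaged afterwards. It concerns noiseless forward differences of a function with Lipschitz gradient. Akiyama \cite{akiyama} analyzes noisy central differences along Gaussian directions, following Nesterov and Spokoiny \cite{nesterov}. In both \cite{kozak} and \cite{akiyama} the discretization term is quadratic in the perturbation radius, whereas Qin's theorem requires a quartic one. Completing the square to handle a bias and telescoping the expected decrease are standard \cite{ajalloeian,ghadimi}. So are bounds on circuit derivatives in terms of generator norms; see \cite{sweke} and, for the product rule with one parameter shared by many gates, \cite[Lemma~6]{mhiri}. Our contribution is to carry out all of these steps on the line, where they give Qin's full theorem with better constants. No result from these works is assumed below.

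\section{SPSA on a Line: Statistical Properties and Convergence Guarantee}

The setting is that of \cite{qin}. For $\vt\in\R^N$, the energy is
\begin{equation}
\begin{split}
f(\vt)&=\langle\phi_0|U^\dagger(\vt)HU(\vt)|\phi_0\rangle,\\
U(\vt)&=e^{-i\theta_NG_N}\cdots e^{-i\theta_1G_1}.
\end{split}
\end{equation}
Here $|\phi_0\rangle$ is a unit vector on $n$ qubits, and each $G_\ell$ is Hermitian with spectral norm $\|G_\ell\|\le1$. The Hamiltonian $H=\sum_{\alpha=1}^Lw_\alpha P_\alpha$ is a combination of Pauli strings with a nonzero coefficient vector $\vw\in\R^L$. In particular, $\|H\|\le\|\vw\|_1$.

An SPSA step from $\vt$ has a step size $\mu>0$, a radius $c>0$ and a shot count $M$. It draws $\vD$ uniformly from $\{\pm1\}^N$, independently of the past, and measures each $P_\alpha$ on $M$ copies of each of the states $U(\vt\pm c\vD)|\phi_0\rangle$. Given $\vt$ and $\vD$, the $2LM$ outcomes $X^\pm_{\alpha,m}\in\{\pm1\}$ are independent, and the mean of $X^\pm_{\alpha,m}$ is the expectation value of $P_\alpha$ in the measured state. The two energy estimates and their difference quotient are
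\begin{equation}\label{eq:D}
\hat f^\pm=\frac1M\sum_{\alpha=1}^L\sum_{m=1}^Mw_\alpha X^\pm_{\alpha,m},
\qquad D=\frac{\hat f^+-\hat f^-}{2c}.
\end{equation}
The gradient estimator has coordinates $\hat g_\ell=D/\Delta_\ell=D\Delta_\ell$, and the next iterate is $\vt-\mu\hat{\bm g}=\vt-\mu D\vD$. Repeating this step from any initial point $\vt_0$ gives $\vt_1,\ldots,\vt_T$.

We describe the step through
\begin{equation}\label{eq:h}
h(s):=f(\vt+s\vD),\qquad a:=h'(0)=\nabla f(\vt)^\top\vD .
\end{equation}
The current energy is $h(0)$, the measurements estimate $h(\pm c)$, and the next energy is $h(-\mu D)$. Since $\E[\vD\vD^\top]=I$, the slope $a$ satisfies
\begin{equation}\label{eq:iso}
\E[a^2\mid\vt]=\|\nabla f(\vt)\|_2^2 .
\end{equation}
We first show that $D$ estimates $a$, and then turn to convergence.

\subsection{Statistical Properties}

The following bound is the only property of the landscape that we use.

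\begin{prop}\label{prop:line}
For all $\vt\in\R^N$, $\vD\in\{\pm1\}^N$, $s\in\R$ and integers $k\ge0$,
\begin{equation}
|h^{(k)}(s)|\le(2N)^k\|\vw\|_1 .
\end{equation}
\end{prop}

Appendix~\ref{app:prop} proves this by counting the terms in the product rule. The case $k=0$ limits the total decrease in energy, and $k=2$ limits the curvature along a step. The case $k=3$ controls the finite difference in the next lemma.

\begin{lemma}\label{lem:D}
Given $\vt$ and $\vD$, the mean $d:=\E[D\mid\vt,\vD]$ and the variance of $D$ satisfy
\begin{align}
|d-a|&\le B:=\tfrac43c^2N^3\|\vw\|_1,\\
\Var(D\mid\vt,\vD)&\le\sigma^2:=\frac{\|\vw\|_2^2}{2c^2M}.
\end{align}
\end{lemma}

See Appendix~\ref{app:lemma} for the proof. Neither bound involves the gradient, which is the advantage of working with $D$. A coordinate $\hat g_\ell$, viewed as an estimate of $\partial_\ell f$, has an additional error that comes from the other partial derivatives. Our convergence proof never needs to estimate that error. For completeness, we record that Lemma~\ref{lem:D} also gives the coordinate bounds.

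\begin{cor}\label{cor:coord}
Fix $\vt$ and $\ell$, and put $v_\ell:=[\|\nabla f(\vt)\|_2^2-(\partial_\ell f(\vt))^2]^{1/2}$. Over the randomness of the direction and the shots,
\begin{align}
|\E[\hat g_\ell]-\partial_\ell f(\vt)|&\le B,\\
\Var(\hat g_\ell)\le\E[(\hat g_\ell-\partial_\ell f(\vt))^2]&\le(v_\ell+B)^2+\sigma^2 .
\end{align}
\end{cor}

Appendix~\ref{app:cor} contains the proof. The bias and variance bounds of \cite[Theorem~1]{qin} are these bounds with $3B$ in place of $B$, so they follow.

\subsection{Convergence Guarantee}

We now state the main result. Let $\E_\Theta$ denote the average over a reference distribution of parameters, for example the uniform distribution on $[-\pi,\pi]^N$. It serves only to set the target accuracy. The symbol $\E$ continues to refer to the randomness of the algorithm.

\begin{theorem}\label{thm:main}
Let $c_0,M_0>0$ and $0<\mu_0\le1/(4N^2\|\vw\|_1)$. Run $T\ge1$ steps of SPSA with
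\[
\mu=\mu_0T^{-1/2},\quad c=c_0T^{-1/8},\quad M=\lceil M_0T^{1/4}\rceil .
\]
Let $\kappa$ be any number that is at least
\begin{equation}
\begin{split}
\kappa_*:={}&\frac{4\|\vw\|_1}{\mu_0}
+\frac{2N^2\|\vw\|_1\|\vw\|_2^2\mu_0}{c_0^2M_0}\\
&+\frac{16}{9}N^6\|\vw\|_1^2c_0^4 .
\end{split}
\end{equation}
Then
\begin{equation}\label{eq:rate}
\begin{split}
\min_{0\le t<T}\E\|\nabla f(\vt_t)\|_2^2
&\le\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\vt_t)\|_2^2\\
&\le\kappa T^{-1/2}.
\end{split}
\end{equation}
Consequently, for a target $\eta:=\epsilon_2\,\E_\Theta\|\nabla f(\vt)\|_2^2>0$, both the minimum and the average are at most $\eta$ whenever $T\ge\kappa^2/\eta^2$. For $T=\lceil\kappa^2/\eta^2\rceil$, the total number of shots is
\begin{equation}\label{eq:budget}
N_{\mathrm{SPSA}}
=O\!\left(\frac{LM_0\kappa^{5/2}}
{\epsilon_2^{5/2}\big(\E_\Theta\|\nabla f(\vt)\|_2^2\big)^{5/2}}\right).
\end{equation}
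\end{theorem}

The proof is in Appendix~\ref{app:thm}. The ceiling in $M$ only makes the shot count an integer. The bound \eqref{eq:budget} is understood for small $\eta$; its implied constant is absolute once the two quantities being rounded up are at least one. We add three comments.

First, Theorem~\ref{thm:main} contains \cite[Theorem~2]{qin}. That result assumes $\mu_0\le1/(4(3N^2+N)\|\vw\|_1)$, which is more restrictive by the factor $3+1/N$. It reaches the same conclusions with
\begin{equation}
\begin{split}
\kappa={}&\frac{8\|\vw\|_1}{\mu_0}
+\frac{4N^2\|\vw\|_1\|\vw\|_2^2\mu_0}{c_0^2M_0}\\
&+72N^7\|\vw\|_1^2c_0^4 ,
\end{split}
\end{equation}
and a term-by-term comparison shows that this is at least $2\kappa_*$.

Second, the improvement from $N^7$ to $N^6$ comes from the simplification itself. The finite-difference error of a step is the single number $d-a$. A coordinatewise analysis pays for its square in each of the $N$ coordinates, while the analysis on the line pays for it once.

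Third, the consequences for BPs drawn in \cite{qin} carry over. If $\E_\Theta\|\nabla f(\vt)\|_2^2$ is of order $N\beta^{-n}$ with $\beta>1$, then the iteration and shot budgets above contain the factors $\beta^{2n}$ and $\beta^{5n/2}$. As in \cite{qin}, these budgets are sufficient for approximate stationarity. They are not lower bounds, and they do not control the distance to the ground-state energy.

\section{Conclusion}

Qin's convergence theorem for finite-shot SPSA follows from a derivative bound on a line, the mean and variance of one scalar, and a completed square. Restricting to the line at the outset removes the commutator formulas, both multivariate Lipschitz estimates and the coordinatewise moment analysis, and it improves every term of the constant. Our bounds treat each direction as the worst one. Whether averaging the curvature over directions gives a better dependence on $N$ with an equally short proof is a question that we leave open.

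\begin{thebibliography}{99}
\bibitem{peruzzo} A.~Peruzzo \emph{et al.}, A variational eigenvalue solver on a photonic quantum processor, Nat. Commun. \textbf{5}, 4213 (2014).
\bibitem{mcclean} J.~R. McClean, S.~Boixo, V.~N. Smelyanskiy, R.~Babbush, and H.~Neven, Barren plateaus in quantum neural network training landscapes, Nat. Commun. \textbf{9}, 4812 (2018).
\bibitem{larocca} M.~Larocca \emph{et al.}, Barren plateaus in variational quantum computing, Nat. Rev. Phys. \textbf{7}, 174 (2025).
\bibitem{spall} J.~C. Spall, Multivariate stochastic approximation using a simultaneous perturbation gradient approximation, IEEE Trans. Autom. Control \textbf{37}, 332 (1992).
\bibitem{kandala} A.~Kandala \emph{et al.}, Hardware-efficient variational quantum eigensolver for small molecules and quantum magnets, Nature \textbf{549}, 242 (2017).
\bibitem{arrasmith} A.~Arrasmith, M.~Cerezo, P.~Czarnik, L.~Cincio, and P.~J. Coles, Effect of barren plateaus on gradient-free optimization, Quantum \textbf{5}, 558 (2021).
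\bibitem{kungurtsev} V.~Kungurtsev, G.~Korpas, J.~Marecek, and E.~Y. Zhu, Iteration complexity of variational quantum algorithms, arXiv:2209.10615.
\bibitem{coyle} B.~Coyle, S.~Raj, V.~Umathe, E.~A. Cherrat, and E.~Kashefi, Adaptive directional gradients for parameterised quantum circuits, arXiv:2606.09734.
\bibitem{qin} Z.~Qin, From barren plateaus to SPSA optimization in variational quantum eigensolvers, arXiv:2608.09810.
\bibitem{ajalloeian} A.~Ajalloeian and S.~U. Stich, On the convergence of SGD with biased gradients, arXiv:2008.00051.
\bibitem{kozak} D.~Kozak, C.~Molinari, L.~Rosasco, L.~Tenorio, and S.~Villa, Zeroth order optimization with orthogonal random directions, arXiv:2107.03941.
\bibitem{akiyama} S.~Akiyama, Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions, arXiv:2612.06907.
\bibitem{nesterov} Y.~Nesterov and V.~Spokoiny, Random gradient-free minimization of convex functions, Found. Comput. Math. \textbf{17}, 527 (2017).
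\bibitem{ghadimi} S.~Ghadimi and G.~Lan, Stochastic first- and zeroth-order methods for nonconvex stochastic programming, SIAM J. Optim. \textbf{23}, 2341 (2013).
\bibitem{sweke} R.~Sweke \emph{et al.}, Stochastic gradient descent for hybrid quantum-classical optimization, arXiv:1910.01155.
\bibitem{mhiri} H.~Mhiri \emph{et al.}, A unifying account of warm start guarantees for patches of quantum landscapes, arXiv:2502.07889.
\end{thebibliography}

\appendix
\onecolumngrid

\section{Proof of Proposition~\ref{prop:line}}\label{app:prop}

\begin{proof}
With $V_\ell(s):=e^{-i(\theta_\ell+s\Delta_\ell)G_\ell}$, we have
\[
h(s)=\langle\phi_0|V_1^\dagger(s)\cdots V_N^\dagger(s)\,H\,V_N(s)\cdots V_1(s)|\phi_0\rangle .
\]
The product has $2N$ unitary factors that depend on $s$. Differentiating one of them keeps it in place and inserts beside it the constant matrix $\pm i\Delta_\ell G_\ell$, whose norm is at most one. By the product rule, $h^{(k)}(s)$ is therefore a sum of $(2N)^k$ terms $\langle\phi_0|AHA'|\phi_0\rangle$, where $A$ and $A'$ are products of matrices of norm at most one. Each term has modulus at most $\|H\|\le\|\vw\|_1$.
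\end{proof}

\section{Proof of Lemma~\ref{lem:D}}\label{app:lemma}

\begin{proof}
Condition on $\vt$ and $\vD$. The estimates $\hat f^\pm$ have means $h(\pm c)$, so $d=(h(c)-h(-c))/(2c)$. Taylor's theorem and Proposition~\ref{prop:line} with $k=3$ give
\[
h(\pm c)=h(0)\pm ca+\tfrac12c^2h''(0)+R_\pm,
\qquad |R_\pm|\le\tfrac16c^3(2N)^3\|\vw\|_1=cB .
\]
Hence $|d-a|=|R_+-R_-|/(2c)\le B$. By \eqref{eq:D}, $D$ is the sum of the independent terms $\pm w_\alpha X^\pm_{\alpha,m}/(2cM)$, with $2M$ terms for each $\alpha$. Each outcome has variance at most one, so the variance of $D$ is at most $2M\|\vw\|_2^2/(2cM)^2=\sigma^2$.
\end{proof}

\section{Proof of Corollary~\ref{cor:coord}}\label{app:cor}

This appendix is not used in the proof of Theorem~\ref{thm:main}.

\begin{proof}
By \eqref{eq:h} and \eqref{eq:iso}, $a\Delta_\ell$ has mean $\partial_\ell f(\vt)$ and variance $v_\ell^2$. Write
\[
\hat g_\ell-\partial_\ell f(\vt)
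=\big(a\Delta_\ell-\partial_\ell f(\vt)\big)+(d-a)\Delta_\ell+(D-d)\Delta_\ell .
\]
The first and third terms have mean zero, and the second has modulus at most $B$. This gives the bias bound. By the triangle inequality in $L^2$, the sum of the first two terms has second moment at most $(v_\ell+B)^2$. This sum is a function of $\vD$, while the third term has mean zero given $\vD$ and second moment at most $\sigma^2$. The two second moments therefore add.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\begin{proof}
Put $K:=4N^2\|\vw\|_1$, so that $K\mu\le K\mu_0\le1$. Consider the step from $\vt=\vt_t$ along its direction $\vD$. By Taylor's theorem and Proposition~\ref{prop:line} with $k=2$, we have $h(s)\le h(0)+as+Ks^2/2$ for every real $s$. Take $s=-\mu D$ and average over the shots, using Lemma~\ref{lem:D}:
\begin{align*}
\E[f(\vt_{t+1})\mid\vt_t,\vD]-f(\vt_t)
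&\le-\mu ad+\frac{K\mu^2}{2}(d^2+\sigma^2)\\
&\le\frac\mu2\big[(d-a)^2-a^2+K\mu\sigma^2\big]
\le\frac\mu2\big[B^2-a^2+K\mu\sigma^2\big].
\end{align*}
The second inequality uses $K\mu d^2\le d^2$ and $d^2-2ad=(d-a)^2-a^2$.

Now take full expectations. By \eqref{eq:iso}, $\E[a^2]=\E\|\nabla f(\vt_t)\|_2^2$. Summed over $0\le t<T$, the left-hand sides give $\E[f(\vt_T)-f(\vt_0)]$, which is at least $-2\|\vw\|_1$ by Proposition~\ref{prop:line} with $k=0$. Dividing by $\mu T/2$, we obtain
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\vt_t)\|_2^2
\le\frac{4\|\vw\|_1}{\mu T}+K\mu\sigma^2+B^2
=\frac{4\|\vw\|_1}{\mu T}
+\frac{2N^2\|\vw\|_1\|\vw\|_2^2\,\mu}{c^2M}
+\frac{16}{9}N^6\|\vw\|_1^2c^4 .
\]
Since $\mu=\mu_0T^{-1/2}$, $c^2M\ge c_0^2M_0$ and $c^4=c_0^4T^{-1/2}$, the right-hand side is at most $\kappa_*T^{-1/2}$. This proves \eqref{eq:rate}, and $\kappa T^{-1/2}\le\eta$ whenever $T\ge\kappa^2/\eta^2$.

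Finally, each step uses $2LM$ shots, and rounding up a number that is at least one at most doubles it. Thus, for $T=\lceil\kappa^2/\eta^2\rceil$ with $\kappa/\eta\ge1$ and $M_0T^{1/4}\ge1$,
\[
N_{\mathrm{SPSA}}=2LMT\le4LM_0T^{5/4}\le10\,LM_0(\kappa/\eta)^{5/2},
\]
which is \eqref{eq:budget}.
\end{proof}

\end{document}
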